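\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf The zeros of the partition function\\ in strongly coupled $U(N)$ lattice QCD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the random matrix prediction for the mass zeros of the partition function in
$U(N)$ lattice gauge theory with one staggered fermion at infinite coupling, for every fixed
$N$ and every dimension $d\ge4$. On a periodic hypercubic lattice with $V$ sites,
$Z(z/V)/Z(0)$ converges to the Leutwyler--Smilga function $I_0(\Sigma z)$, where $\Sigma>0$
is the chiral condensate of the infinite system. The lowest $o(V)$ zeros are asymptotic to
rescaled Bessel zeros, and the Dirac eigenvalues obey the Leutwyler--Smilga sum rules. The
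main step is to show that the chiral limit has a single dimer phase. It rests on a Lee--Yang
theorem for two replicas of the theory whose sum is held fixed.
\end{abstract}

\section{Introduction}

Spontaneous breaking of chiral symmetry can be read off from the small Dirac eigenvalues
\cite{BC}, or from the zeros of the partition function near the origin of the complex mass
plane \cite{YL}. Effective field theory makes the second statement quantitative. For masses
of the order of the inverse volume only the constant Goldstone mode should matter
\cite{GL,LS}. For a broken $U(1)$ symmetry this gives $Z(m)\propto I_0(mV\Sigma)$, whose
zeros are those of a Bessel function. Chiral random matrix theory ($\chi$RMT) leads to the
same formula \cite{SV,VW}.

A local theory, however, is expected to follow $\chi$RMT only below the Thouless energy.
Jackson, Lang, Oswald and Splittorff \cite{JLOS} asked whether the zeros survive this. They
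showed that the zeros of $\chi$RMT are trapped by the most probable eigenvalues. They then
modelled a finite Thouless energy by enhancing the soft normal modes of the spectrum, which
act on the small eigenvalues as a common ``breathing''. In their model the breathing is too
weak to move the microscopic zeros. The purpose of this paper is to establish that conclusion
in a non-abelian gauge theory, starting from its definition.

We consider a torus of even side $L$ with $V=L^d$ sites. Its links carry independent Haar
distributed matrices $U_{x,i}\in U(N)$, which is the limit of infinite gauge coupling. With
the usual staggered signs $\eta_i(x)$ we put
\begin{equation}
D_{xy}=\sum_{i=1}^d\eta_i(x)\big(U_{x,i}\,\delta_{y,x+e_i}-U_{y,i}^\dagger\,\delta_{y,x-e_i}\big),
\qquad Z_L(m)=\int dU\,\det(D+m),
\end{equation}
and $\Sigma_L(m)=V^{-1}\partial_m\log Z_L(m)$. All zeros of $Z_L$ are imaginary. This is due
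to Heilmann and Lieb \cite{HL} for $N=1$, and to Hall, Puder and Sawin in general
\cite[Theorems 1.8 and 2.7, Remark 1.12]{HPS}. We write them as $\pm im_l$ with
$0<m_1\le m_2\le\dots$, and we denote the positive zeros of $J_0$ by $j_{0,l}$.

\begin{theorem}\label{main}
Fix $N\ge1$ and $d\ge3$. There is a constant $\Sigma\ge0$ with the following properties.
\begin{itemize}
\item[(a)] As $L\to\infty$, $\;Z_L(z/V)/Z_L(0)\to I_0(\Sigma z)$ locally uniformly in
$z\in\mathbb C$.
\item[(b)] As $L\to\infty$ and $m\downarrow0$, at any relative rate,
\[
\Sigma_L(m)-\Sigma\,\frac{I_1(mV\Sigma)}{I_0(mV\Sigma)}\longrightarrow0 .
\]
In particular $\Sigma$ is the chiral condensate, obtained by taking $L\to\infty$ first.
\item[(c)] If $d\ge4$, then $\Sigma^2>N/(10d)$, and $V\Sigma\,m_l/j_{0,l}\to1$ for every
sequence $l=l(L)=o(V)$.
\end{itemize}
\end{theorem}

The closest earlier work is that of Salmhofer and Seiler \cite{SS}. They established
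reflection positivity and infrared bounds for this model, and deduced chiral long-range order
for $N\le4$ and $d\ge4$. Taggi \cite{T} proved long-range order for $N=1$ and $d\ge3$. For
numerical work see \cite{AC}. Long-range order bounds the first Taylor coefficient in (a)
from below. It leaves open whether the modulus of the condensate fluctuates, and whether it
depends on the order of the limits $L\to\infty$ and $m\to0$. The first possibility is the
counterpart of the breathing of \cite{JLOS}. We exclude both.

We do so by comparing two replicas of the dimer representation of the theory. For $N=1$ two
replicas can be exchanged along the paths on which they differ, as in the swapping arguments
of Sheffield \cite{Sh} and of Chandgotia, Sheffield and Wolfram \cite{CSW}. From these works
we take the idea of rearranging two phases without loss of free energy. For $N\ge2$ such an
exchange changes the weight, and we use two properties of the $U(N)$ link integral instead.
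First, the two replicas conditioned on their sum again form a Lee--Yang system, so that they
cannot order in opposite ways. Second, the sum determines the phases of both replicas,
because certain polynomials are irreducible. Two different phases would contradict one of
these facts.

In section \ref{s:model} we recall the dimer representation and the bounds which follow from
reflection positivity. Section \ref{s:phases} describes the phases that can occur in the
chiral limit. The two properties of the replicas are derived in section \ref{s:replicas}, and
in section \ref{s:unique} we use them to prove that the phase is unique. Theorem \ref{main}
follows in section \ref{s:micro}. Section \ref{s:conc} summarizes the result and its
limitations.

\section{The partition function at strong coupling}\label{s:model}

\subsection{Monomers and dimers}

We write $\epsilon_x=\pm1$ for even and odd sites, and $\Lambda_r=[-r,r]^d\cap\Z^d$. A link is
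\emph{inside} a set if both its ends belong to it, and it \emph{touches} the set if at least
one does. Constants $c,C>0$ may change from line to line.

The integral over the gauge field was performed by Rossi and Wolff \cite{RW}. Omitting a
factor $N!^V$,
\begin{equation}\label{dual}
Z_L(m)=\sum_{k,n}\prod_e w(k_e)\prod_x\frac{m^{n_x}}{n_x!},\qquad
w(k)=\frac{(N-k)!}{N!\,k!}.
\end{equation}
The dimer numbers $k_e$ and monomer numbers $n_x$ are non-negative integers with
$n_x+\deg_xk=N$, where $\deg_xk=\sum_{e\ni x}k_e$. Let $m\ge0$, and let $a_x\ge0$ be integers
with sum $|a|$. We define $\av{\sigma^aF}$ by inserting $F(k)$ in (\ref{dual}), changing the
constraint to $n_x+\deg_xk=N-a_x$, and dividing by $Z_L(m)$. Here
$\sigma^a=\prod_x\sigma_x^{a_x}$. Note that
\begin{equation}\label{mono}
\av{\sigma^an_x}=m\av{\sigma^a\sigma_x}.
\end{equation}
We call $a$ \emph{neutral} if $\sum_x\epsilon_xa_x=0$.

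\subsection{Reflection positivity}

Cut the torus into two halves by planes through the midpoints of links, and let $\theta$ be
the reflection. For fixed dimer numbers on the cut links, the sum (\ref{dual}) factorizes into
two mirror images. Hence, for $A,B$ of the form $\sigma^aF$ in one half,
\begin{equation}\label{rp}
\av{A\,\theta B}^2\le\av{A\,\theta A}\av{B\,\theta B}.
\end{equation}
This implies the chessboard estimate \cite{FILS}. The average of a product of one-site factors
is at most the geometric mean of the $V$ averages obtained by reflecting one of the factors to
all sites. The two lemmas of this section follow the method of \cite{SS}.

\begin{lemma}\label{bounds}
Uniformly in $L$ and $m\ge0$ we have $\av{\sigma^a}\le C^{|a|}$. Let $H$ be a half-space
$\{\pm x_i>t\}$, or the intersection of two such half-spaces with different $i$. If $a$
vanishes on $H$, and $0\le F\le1$ is a local function of the links inside $H$, then for
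large $L$
\[
\av{\sigma^aF}\le C^{|a|}\av F^{1/4}.
\]
\end{lemma}

\begin{proof}
Adding $j$ dimers to each link of a fixed perfect matching shows that
$\av{\prod_x\sigma_x^j}\le C^V$ for $1\le j\le N$. The chessboard estimate gives the first
claim. For the second, apply (\ref{rp}) at the boundary of the first half-space and use
$\theta F\le1$. This separates $F$ from the insertions outside that half-space, at the price
of a square root. The remaining insertions and their mirror images lie outside the second
half-space, and one more reflection removes them.
\end{proof}

Let $T(x)=\av{\sigma_0\sigma_x}$, $\hat T(p)=\sum_xe^{ipx}T(x)$ and
$\gamma(p)=d^{-1}\sum_i\cos p_i$. We also write $\pi$ for the momentum $(\pi,\dots,\pi)$.

\begin{lemma}\label{ir}
For $m\ge0$ and $p\ne0,\pi$ we have
$\displaystyle |\hat T(p)|\le\frac{N}{2d\,(1-|\gamma(p)|)}$.
\end{lemma}

\begin{proof}
Put $B(t)=\sum_{k\le N}w(k)t^k$. Then $Z_L\av{\sigma^a}$ is the coefficient of
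$\prod_x\sigma_x^N$ in $\sigma^a\prod_xe^{m\sigma_x}\prod_{xy}B(\sigma_x\sigma_y)$. From
\begin{equation}\label{ratio}
w(k-1)=k(N+1-k)\,w(k)
\end{equation}
we get $tB''-NB'+B=O(t^N)$. The coefficients of $B'/B=\sum_jc_jt^j$ therefore satisfy
$c_0=1/N$ and $(N-j)c_j=\sum_{i+l=j-1}c_ic_l$ for $0<j<N$, so they are positive. Thus
$B(t)=e^{t/N}\tilde B(t)$ modulo $t^{N+1}$, where $\tilde B$ has non-negative coefficients.

For a real field $\phi$ put $u_x^-=\sigma_x-\phi_x$ and $u^+_x=\sigma_x+i\epsilon_x\phi_x$, and let
\[
G_\pm(\phi)=\Big\langle\exp\Big(\pm\frac1{2N}\sum_{xy}
\big[(u^\pm_x\pm u^\pm_y)^2-(\sigma_x\pm\sigma_y)^2\big]\Big)\Big\rangle .
\]
Apart from one-site factors, each link now carries
$e^{u^\pm_xu^\pm_y/N}\tilde B(\sigma_x\sigma_y)$. This has an expansion with non-negative
coefficients, so reflection positivity holds, with $\theta$ including complex conjugation.
Since $G_\pm=1$ for constant $\phi$, the chessboard estimate gives $|G_\pm(\phi)|\le1$. We
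expand $\mathrm{Re}\,G_\pm$ to second order in a plane wave and find
\[
-\frac{N}{2d\,(1+\gamma(p))}\le\hat T(p)\le\frac{N}{2d\,(1-\gamma(p))}. \qedhere
\]
\end{proof}

\section{Phases in the chiral limit}\label{s:phases}

\subsection{Equilibrium states}

Let $X$ be the set of dimer configurations on $\Z^d$ with $\deg_xk=N$ at every site. A
probability measure on $X$ is \emph{Gibbs} if, given the links not inside a cube, each
admissible completion has probability proportional to $\prod w(k_e)$. For a translation
invariant measure $\mu$ with entropy $h(\mu)$ per site, put
\[
\mathcal F(\mu)=h(\mu)+\sum_{i=1}^d\mu\big(\log w(k_{\{0,e_i\}})\big).
\]
The maximizers are the \emph{equilibrium states}, and we denote the maximum by $f$. The same
definitions apply to two replicas $(k,k')\in X\times X$ with the weight $w(k_e)w(k'_e)$. The
maximum is then $2f$, and it is attained by products of equilibrium states.

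We use the following standard facts about finite range models with hard constraints
\cite{LR,R,G}. The functional $\mathcal F$ is affine and upper semicontinuous. Almost all
ergodic components of an equilibrium state are equilibrium states. Equilibrium states are Gibbs
(the Lanford--Ruelle theorem), and a Gibbs measure conditioned on its tail is again Gibbs.
Finally, let $P_L$ be measures on the tori whose translation averages converge to $\mu$. The
subadditivity of the Shannon entropy $\mathcal H$ gives
\begin{equation}\label{usc}
\limsup_{L\to\infty}\frac1V\Big[\mathcal H(P_L)+P_L\Big(\sum_e\log w(k_e)\Big)\Big]
\le\mathcal F(\mu).
\end{equation}

We also need a bound in the opposite direction. Let $\mu$ be an equilibrium state, $\Lambda$ a
cube of side $L/2$, and $\Delta\ge0$ a function of the links touching $\Lambda$. Then
\begin{equation}\label{lower}
\log\sum_ke^{-\Delta(k)}\prod_ew(k_e)\ \ge\ fV-2^d\mu(\Delta)-CL^{d-1},
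\end{equation}
where the sum runs over torus configurations without monomers. Indeed, by Jensen's inequality
the logarithm of the corresponding sum over patterns touching $\Lambda$ is at least
$f|\Lambda|-\mu(\Delta)-CL^{d-1}$. Fixing the best values on the links that leave $\Lambda$
costs another $CL^{d-1}$. The $2^d$ mirror images of $\Lambda$ can then be filled
independently. Both (\ref{usc}) and (\ref{lower}) hold also for two replicas, with $2f$ in
place of $f$.

A \emph{limit state} is a weak limit of the law of $k$ along a sequence $L\to\infty$,
$m\to0$, or the mean of two such limits. It is translation invariant and reflection positive.
By (\ref{mono}) and Lemma \ref{bounds} it is carried by $X$.

The links fall into $2d$ \emph{classes}, according to the unit vector that leads from the odd
end to the even end. We call a function $k\ge0$ on the links \emph{dense} if there is $c_0>0$
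such that, for every class and every cube $Q\subset\mathbb R^d$,
\[
\liminf_{r\to\infty}\ r^{-d}\sum_{e\subset rQ,\ e\text{ in the class}}k_e\ \ge\ c_0|Q| .
\]

\begin{lemma}\label{limit}
Every limit state $\omega$ is an equilibrium state, and $\omega$-almost every $k$ is dense.
\end{lemma}

\begin{proof}
For $m\le1$ the monomer weights are at most one. The bracket in (\ref{usc}) is then at least
$\log Z_L(m)\ge\log Z_L(0)$, and (\ref{lower}) with $\Delta=0$ gives the first claim.

By the ergodic theorem it remains to show that each class has positive density almost surely.
Let $E$ be the tail event that a given class in direction $i$ has density zero. On $E$ this
class is almost surely empty. Up to null sets, $E$ is determined by any half-space. Take a link
$e$ in another direction and reflect in an adjacent plane orthogonal to $e_i$. For
$F=\one_E\one_{k_e>0}$ we have $\omega(F\,\theta F)\ge\omega(F)^2$. On the event
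$F\,\theta F=1$ two opposite sides of a plaquette are occupied. We can move one dimer from each
of them to the other two sides, and one of those belongs to the empty class. The Gibbs property
thus forces $\omega(F)=0$. So on $E$ all directions other than $i$ are empty. The same argument
for one of these directions shows that direction $i$ is empty as well. Hence $\omega(E)=0$.
\end{proof}

\subsection{Removal of monomers}

The hard constraints can in principle create frozen surfaces which no local move crosses. We
show that dense configurations have none.

\begin{lemma}\label{frozen}
Let $k$ be dense, with $\deg_xk=N$ at all but finitely many sites. Let $A\subset\Z^d$. Suppose
that all but finitely many of the links leaving $A$ have their odd end in $A$ and carry no
dimer. Then $A$ or its complement is finite.
\end{lemma}

\begin{proof}
Put $\kappa=N/2d$. The flow $J(x,y)=\epsilon_x(k_{xy}-\kappa)$ has zero divergence, and it
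carries $\kappa$ out of $A$ on each link of the boundary $\partial A$, in both cases with
finitely many exceptions.

Let $v_r=|A\cap\Lambda_r|$, and let $b_r$ count the links of $\partial A$ that start in
$A\cap\Lambda_r$. Conservation of the flow in $A\cap\Lambda_r$ gives
$b_r\le C(v_{r+1}-v_r+1)\le Cr^{d-1}$. The isoperimetric inequality then gives
$v_r^{1-1/d}\le C(v_{r+1}-v_r+1)$. If $A$ is infinite, it follows that $v_r\ge cr^d$ for large
$r$. The same holds for the complement. Suppose that both are infinite. The isoperimetric
inequality in a cube yields
\[
cr^{d-1}\le b_r\le Cr^{d-1}.
\]

Let $\chi\ge0$ be equal to $1$ on $\Lambda_{2r}$, vanish outside $\Lambda_{3r}$, and have
Lipschitz constant $C/r$. For a set $A'$ define $\Phi(A')=\sum_{x\in A',\,y\notin A'}\chi(x)J(x,y)$.
Conservation gives
\[
\Phi(A')=-\sum_{xy\text{ inside }A'}\big(\chi(x)-\chi(y)\big)J(x,y)+O(1).
\]
Let $v\in\Lambda_{\delta r}$ be an even vector, where $0<\delta<1$. The sets $A$ and $A+v$
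differ in at most $C\delta r^d$ sites of $\Lambda_{4r}$. So for large $r$ we have
$|\Phi(A+v)-\Phi(A)|\le C\delta r^{d-1}$, with $C$ independent of $\delta$. On the other hand
\[
\Phi(A+v)=\sum_{x\in A,\,y\notin A}\chi(x+v)\,(\kappa-k_{xy+v})+O(1),
\]
and $|\chi(x+v)-\chi(x)|\le C\delta$. Therefore $\sum_ek_{e+v}\le C\delta r^{d-1}$, where $e$
runs over the $b_r$ links counted above. We average this over $v$. As $k$ is dense, the average
of each $k_{e+v}$ is at least $c\,c_0$ for large $r$, uniformly in $e$ and with $c$ independent
of $\delta$. For small $\delta$ this contradicts $b_r\ge cr^{d-1}$.
\end{proof}

\begin{lemma}\label{repair}
Let $S$ be empty or a cube of even side. Let $k$ be dense and vanish on the links touching $S$.
Suppose that $\deg_xk=N-a_x$ outside $S$, where $a\ge0$ is neutral and finitely supported. Then
we can achieve $\deg_xk=N$ outside $S$ by changing finitely many links that do not touch $S$.
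\end{lemma}

\begin{proof}
Outside $S$ we allow a step from an even to an odd site along any link, and a step from an odd
to an even site along an occupied link. Let $A$ be the set of sites that can be reached from
the even sites with $a_x>0$. If $A$ contains an odd site with $a_x>0$, we alternately add and
remove a dimer along a path to it. This reduces $|a|$, and we repeat.

Otherwise Lemma \ref{frozen} applies to $A$. If $A$ is finite, let $W$ be the set of its even
sites. If the complement is finite, let $W$ be the set of odd sites outside $A\cup S$. Fix a
perfect matching of $\Z^d\setminus S$. In both cases the partners of $W$ in this matching have
degree $N$, and all their dimers lead to $W$. But $W$ contains a site with $a_x>0$. Hence
$N|W|\le\sum_{x\in W}\deg_xk<N|W|$, which is impossible.
\end{proof}

We may clear an even cube $S$ in a dense configuration and then apply the lemma. This has the
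following consequence.
\begin{equation}\label{patterns}
\parbox{0.85\textwidth}{\emph{In a Gibbs measure carried by dense configurations, every dimer
configuration of an isolated cube of even side has positive probability.}}
\end{equation}
The same holds for two replicas.

\subsection{Insertions}

Let $a$ be neutral and supported in $\Lambda_r$. For $k\in X$ consider the configurations $k^*$
which agree with $k$ on the links not inside $\Lambda_r$ and have $\deg k^*=N-a$. Let
$K^a_r(k;F)$ be the sum of $F(k^*)\prod_{e\text{ inside }\Lambda_r}w(k_e^*)$ over these, divided
by the same sum with $a=0$ and $F=1$. We call $k^*$ \emph{repairable in $\Lambda_r$} if it
arises in this way from some $k\in X$.

Let $\omega$ be Gibbs and $r<r'$. Then $\omega K^a_r$ is the restriction of $\omega K^a_{r'}$
to the configurations repairable in $\Lambda_r$. We denote the increasing limit of these
measures by $\omega^a$. It is carried by finite modifications of $\omega$-typical
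configurations.

\begin{lemma}\label{insert}
Let $\omega$ be a limit state and let $a$ be neutral. Let $H$ be as in Lemma \ref{bounds}, with
$a=0$ on $H$, and let $0\le F\le1$ be a measurable function of the links inside $H$. Then
\begin{equation}\label{quadrant}
\omega^a(1)\le C^{|a|},\qquad \omega^a(F)\le C^{|a|}\,\omega(F)^{1/4}.
\end{equation}
If the law of $k$ converges to $\omega$ along a sequence $L\to\infty$, $m\to0$, then
$\av{\sigma^a}\to\omega^a(1)$ along that sequence.
\end{lemma}

\begin{proof}
By concavity we may assume that $\omega$ is the limit along one sequence. Let $\nu$ be a
subsequential limit of the measures $\av{\sigma^a\,\cdot\,}$. By (\ref{mono}) it is carried by
configurations with $\deg k=N-a$. It obeys the bounds (\ref{quadrant}), first for local $F$ by
Lemma \ref{bounds}, and then for measurable $F$ by approximation. Grouping the terms of
(\ref{dual}) according to the links not inside $\Lambda_r$ shows that $\omega K^a_r$ is the
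restriction of $\nu$ to the configurations repairable in $\Lambda_r$.

On two opposite half-spaces that avoid $a$, the bound shows that $\nu$ is absolutely continuous
with respect to $\omega$. So $\nu$-almost every configuration is dense, and by Lemma
\ref{repair} it is repairable. Hence $\nu=\omega^a$.
\end{proof}

\section{Two replicas with a fixed sum}\label{s:replicas}

For two replicas we write $s=k+k'$ and $\xi=k-k'$.

\subsection{A Lee--Yang theorem}

Fix non-negative integers $s_e$ on the links of the torus, with $\deg_xs=2N$ at each site. Fix
also a set $\mathcal M$ of marked links, each with $s_e=1$. We consider all ways of splitting
$s$ into two replicas $k,k'$ of degree $N$, and we allow the marked links to be \emph{broken}.
On a broken link the two halves of the dimer belong to different replicas. For $0<\eta<1$ we
give such a configuration the weight
\begin{equation}\label{broken}
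\eta^{\text{number of broken links}}\prod_{e\notin\mathcal M}w(k_e)\,w(k'_e),
\end{equation}
and we denote the normalized average by $\mathbb E_s$. We assume that there is at least one
configuration.

\begin{lemma}\label{variance}
For all real numbers $g_e$ with $|g_e|\le1$,
\[
\mathbb E_s\Big(\sum_{e\in\mathcal M\text{ unbroken}}g_e\,\xi_e\Big)^2\le\frac{|\mathcal M|}{\eta^2}.
\]
\end{lemma}

\begin{proof}
We call a polynomial \emph{stable} if it vanishes identically or has no zero with all variables
in the open right half-plane. The following operations preserve stability \cite{COSW,BBL}:
multiplication, division by a monomial, positive rescaling, differentiation, identification of
two variables, setting a variable to zero, and the inversion $P(z)\mapsto z^qP(1/z)$ for
$q\ge\deg P$. By the Grace--Walsh--Szeg\H o theorem so does polarization. It replaces $z^j$ by
the average of all products of $j$ distinct variables among $z_1,\dots,z_q$.

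{\em Strands.} Replace each link by $q=\min(s,2N-s)$ strands with labels $\pm$. Of these,
$j=k-(s-N)_+$ are labelled $+$ and $j'=k'-(s-N)_+$ are labelled $-$. Up to a factor that depends
only on $s$, the weight of one labelling is
\begin{equation}\label{split}
\frac{w(k)\,w(k')}{\binom qj}\ \propto\ \frac{(N-k)!\,j!}{k!}\cdot\frac{(N-k')!\,j'!}{k'!}.
\end{equation}
We assign the first factor to the even end of the link and the second to the odd end.

{\em Sites.} At an even site we attach a variable to every strand, and include it when the
label is $+$. Up to a constant, the generating polynomial of the site is then the polarization
of
\begin{equation}\label{site}
\sum_{\sum_ek_e=N}\ \prod_{e}\frac{(N-k_e)!}{j_e'!\,k_e!}\,z_e^{\,j_e},
\end{equation}
where $0\le j_e\le q_e$. We claim that this is stable. Start from
$(\sum_ez_e)^N/N!=\sum\prod_ez_e^{k_e}/k_e!$. For each link with $s_e\le N$, invert $z_e$ in
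degree $N$, differentiate $N-s_e$ times, and invert in degree $s_e$. This multiplies $z_e^k$ by
$(N-k)!/(s_e-k)!$ for $k\le s_e$, and removes the terms with $k>s_e$. At most one link has
$s_e>N$. Its power is now at least $s_e-N$, and we divide by $z_e^{s_e-N}$. Since $j'_e=N-k_e$
on this link, the result is (\ref{site}). At an odd site we include a variable when the label is
$-$, and the same argument applies to $k'$. On links with $s_e=1$ the product (\ref{split}) is
constant, and we remove both factors by rescaling the variables.

{\em Links.} Multiply the polynomials of all sites. The two ends of a strand have equal labels
precisely when just one of its two variables $z,z'$ is present. Joining the ends is therefore
the operation $P_0+P_1z+P_2z'+P_3zz'\mapsto P_1+P_2$. It preserves stability: put $z'=z$,
differentiate, and set $z=0$.

On a marked link let $\tau$ and $\tau'$ be the labels at the even and the odd end. We introduce
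two auxiliary signs $\zeta,\zeta'$ and the weight
\[
\one[\tau=\tau',\ \zeta=\zeta']+t\,\one[\tau=\zeta',\ \zeta=\tau'],\qquad \eta=\frac t{2+t}.
\]
Let the variables $u,u',v,v'$ stand for $\tau=-$, $\tau'=+$, $\zeta=-$ and $\zeta'=+$. The
generating polynomial of this weight is $(u+u')(v+v')+t(u+v')(v+u')$. It is a quadratic form
with non-negative coefficients and eigenvalues $1+t,\,0,\,-t,\,-1$. Only one of them is
positive, so the form is stable \cite{COSW}. We join $u$ and $u'$ to the variables of the two
sites by the operation above.

{\em Conclusion.} What remains is a stable, homogeneous, multi-affine polynomial in the
variables $v_e,v'_e$. It generates the law of the $2|\mathcal M|$ indicators $\one[\zeta_e=-]$
and $\one[\zeta'_e=+]$. These have a constant sum and, by stability, are pairwise negatively
correlated \cite{BBL}. Their covariance matrix is thus diagonally dominant with diagonal at most
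$1/4$, so its norm is at most $1/2$. It follows that
\[
F=\sum_{e\in\mathcal M}g_e\,\frac{\zeta_e+\zeta_e'}2
=\sum_{e\in\mathcal M}g_e\big(\one[\zeta'_e=+]-\one[\zeta_e=-]\big)
\]
has variance at most $|\mathcal M|$. Its mean vanishes, because the weight is invariant under
reversal of all signs.

The sum over $\zeta,\zeta'$ gives $2+t$ on an unbroken link and $t$ on a broken one. This
reproduces (\ref{broken}). Given the replicas, the mean of $(\zeta_e+\zeta'_e)/2$ is $\eta\xi_e$
on an unbroken link and zero on a broken one. Jensen's inequality completes the proof.
\end{proof}

\subsection{The sum determines the phases}

Let $\Lambda$ be a cube of even side at least $4$. For a measure $\alpha$ on $X$ we put
\[
P_\alpha(z)=\alpha\Big(\prod_{e\text{ touching }\Lambda}z_e^{k_e}\Big).
\]

\begin{lemma}\label{irreducible}
If $\alpha$ is Gibbs and is carried by dense configurations, then $P_\alpha$ is non-constant and
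irreducible over $\mathbb R$. This remains true if we set $z_e=0$ for a link $e$ that leaves
$\Lambda$.
\end{lemma}

\begin{proof}
The polynomial is homogeneous of degree $N$ in the variables at each site $x\in\Lambda$. Any
factor is therefore homogeneous there too, of some degree $\nu_x$. Choose a perfect matching of
$\Lambda$ and set all other variables to zero. By (\ref{patterns}) we are left with a non-zero
monomial, so $\nu_x=\nu_y$ on every matched link. The cube has a Hamiltonian cycle, which is the
union of two perfect matchings. Hence $\nu_x=\nu$ is constant. We must show that $\nu$ is $0$ or
$N$.

Take a rectangle of $2\times3$ sites in a corner of $\Lambda$, and a perfect matching of the
rest of $\Lambda$. Set all variables to zero except those of this matching and the seven inside
the rectangle. Of these, keep the three variables $u,v,t$ at one middle site of the rectangle and
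set the others to one. The dimer numbers $a,b,c$ on the three links determine the configuration
of the rectangle. Since $w(k)w(N-k)=N!^{-2}$, the Gibbs property shows that we obtain a positive
multiple of the symmetric form
\begin{align*}
\Theta&=N!^2\sum_{a+b+c=N}w(a)w(b)w(c)\,u^av^bt^c\\
&=\sum_{a+b=N}u^av^b+\frac tN\sum_{a+b=N-1}(a+1)(b+1)\,u^av^b+O(t^2).
\end{align*}
Our factor becomes a real factor $R$ of $\Theta$ of degree $\nu$. We normalize the coefficient
of $u^\nu$ to one and write $\Theta=R\tilde R$, $\Theta=\Theta_0+t\Theta_1+\dots$ and
$R=R_0+tR_1+\dots$.

The form $\Theta_0=(u^{N+1}-v^{N+1})/(u-v)$ has no repeated factor, so a factor of $\Theta$ is
determined by its restriction to $t=0$. Now $R_0$ is a real product of factors $u-\zeta v$, with
roots of unity $\zeta\ne1$. It is thus symmetric in $u$ and $v$, and so is $R$. The same applies
to $u$ and $t$. Hence $R$ is symmetric in all three variables.

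Let $\partial$ denote differentiation with respect to $u+v$ at fixed $uv$. The generating
function $1/(1-(u+v)x+uvx^2)$ shows that $\Theta_1=\partial\Theta_0/N$. At first order in $t$ we
get
\[
(R_1-\partial R_0/N)\,\tilde R_0=-R_0\,(\tilde R_1-\partial\tilde R_0/N).
\]
The forms $R_0$ and $\tilde R_0$ are coprime, and the first bracket has degree less than $\nu$.
So $R_1=\partial R_0/N$, and the coefficient of $u^{\nu-1}t$ in $R$ is $\nu/N$. By symmetry it
equals the coefficient of $u^{\nu-1}v$, which is $-\sum\zeta$. Thus $\nu/N$ is an algebraic
integer, and $\nu$ is $0$ or $N$.
\end{proof}

The next proof exploits the fact that the tail of a Markov field carries no entropy per site.
For related uses of this fact see \cite{HS,GTW}.

\begin{lemma}\label{rigid}
Let $\mu$ and $\tilde\mu$ be equilibrium states of two replicas. Suppose that both are symmetric
under $k\leftrightarrow k'$ and give the same law to $s$. If $k$ and $k'$ are dense
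$\mu$-almost surely, then $\tilde\mu=\mu$.
\end{lemma}

\begin{proof}
Couple the two states so that they have the same $s$ and are independent given $s$. This
coupling is translation invariant. Let $\mathcal T$ and $\tilde{\mathcal T}$ be their tails.
For a local function $0\le F\le1$ of $s$ put $q=\mathbb E[F|\mathcal T]$ and
$\tilde q=\mathbb E[F|\tilde{\mathcal T}]$. We first show that $q=\tilde q$.

Let $q_r$ be the conditional mean of $F$ given the links of the first state that are not inside
$\Lambda_r$, where $r$ exceeds the range of $F$. Let $z$ run over the $n\asymp R^d$ points of
$(3r\Z)^d\cap\Lambda_R$, and let a subscript $z$ denote translation. The variables $(F-q_r)_z$
are independent and centred, given the links of the first state that are inside none of the
cubes $z+\Lambda_r$.

Let $v_z$ be the conditional mean of $F_z$ given the links of the second state that are not
inside $\Lambda_{2R}$. It depends only on the links that leave $\Lambda_{2R}$. So the vector
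$(v_z)$ lies in a fixed set with at most $\exp(CR^{d-1})$ elements. Hoeffding's inequality and a
union bound give
\[
\mathbb E\,\Big|\sum_z(F-q_r)_z\,v_z\Big|\le C\sqrt{nR^{d-1}}=o(n).
\]
By martingale convergence, $v_z-\tilde q_z\to0$ in $L^2$ as $R\to\infty$, uniformly in $z$.
Therefore $\mathbb E[(F-q_r)\tilde q]=0$. Letting $r\to\infty$ we find
$\mathbb E\,q\tilde q=\mathbb E\,\tilde q^2$. By symmetry this also equals $\mathbb E\,q^2$, and
so $q=\tilde q$.

Given the links outside a cube, the two replicas are independent. Conditioned on their tails,
our two states are therefore products $\alpha\otimes\beta$ and $\tilde\alpha\otimes\tilde\beta$
of Gibbs measures. We have shown that almost surely these give the same law to $s$. That is,
\[
P_\alpha P_\beta=P_{\tilde\alpha}P_{\tilde\beta}
\]
for every cube. All four polynomials are non-constant and equal to one at $z=1$. Lemma
\ref{irreducible} and unique factorization show that the two unordered pairs agree. One of the
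two possible assignments holds for arbitrarily large centred cubes, so
$\{\alpha,\beta\}=\{\tilde\alpha,\tilde\beta\}$. Being symmetric, both states equal
$\frac12\mathbb E[\alpha\otimes\beta+\beta\otimes\alpha]$.
\end{proof}

\section{Absence of a breathing mode}\label{s:unique}

\begin{theorem}\label{unique}
Fix $N\ge1$ and $d\ge3$. As $L\to\infty$ and $m\to0$ with $m\ge0$, at any relative rate, the law
of $k$ converges to an ergodic state $\omega$. Moreover $\av{\sigma^a}\to\omega^a(1)$ for every
fixed neutral $a$.
\end{theorem}

Throughout this section $\omega$ is an arbitrary limit state and $\mu=\omega\otimes\omega$. We
fix a link $e$ and a local function $g$ of $s$ with $|g|\le1$, and we put
\begin{equation}\label{Y}
Y=g(s)\,\xi_e\,\one[s_e=1].
\end{equation}
Its translates are denoted by $Y_z$, and their ergodic average by $\bar Y$. We shall show that
$\bar Y=0$.

\subsection{The Lee--Yang bound in infinite volume}

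Fix $0<\eta,\delta<1$ and $n\ge2/(\eta\delta)^2$. Choose sites $z_1,\dots,z_n$ such that the
links $e+z_i$ are disjoint and $Y_{z_i}$ does not depend on the link $e+z_j$ for $j\ne i$. A
\emph{break} $(I,a,a')$ consists of a set $I\subset\{1,\dots,n\}$ and two neutral insertions.
These are obtained by giving, for each $i\in I$, one end of $e+z_i$ to $a$ and the other end to
$a'$. Let $D_I$ be the event $|\sum_{i\notin I}Y_{z_i}|\le\delta n$.

\begin{lemma}\label{transfer}
Let $E$ be a translation invariant tail event that is symmetric in the two replicas. Then
\begin{equation}\label{key}
\mu(E)\le2\sum_{(I,a,a')}\eta^{|I|}\,(\omega^a\otimes\omega^{a'})(E\cap D_I).
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1.} Let $\mathcal G_r$ be the following local property of $s$. For every break,
whenever $k,k'$ have degrees $N-a$ and $N-a'$ in $\Lambda_r$, and
$k+k'=s-\sum_{i\in I}\one_{e+z_i}$ on the links touching $\Lambda_r$, both can be given degree
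$N$ in $\Lambda_r$ by changes inside $\Lambda_r$. These events increase with $r$.

We claim that $\mu(\mathcal G_r)\to1$. Apply (\ref{patterns}) to $\mu$ conditioned on its tail.
Together with the ergodic theorem it shows that links with $s=2N$ have positive density in each
class. Thus $(s-N)_+$ is dense almost surely. If $\mathcal G_r$ failed for all $r$, compactness
would produce a pair $k,k'$ on $\Z^d$ of which one is not repairable. But $k,k'\ge(s-N)_+$ away
from the $n$ chosen links. So both are dense, contrary to Lemma \ref{repair}.

{\em Step 2.} Let $\rho$ be a typical ergodic component of $\mu$, and let $\bar\rho$ be its
symmetrization in the replicas. We obtain $\bar\rho$ as a limit of torus measures in which only
the law of $s$ has been modified.

Let $F_1,F_2,\dots$ be the indicators of the cylinder events of $s$. Let $\Lambda$ be a cube of
side $L/2$, and put
\[
\Delta_j(s)=\lambda_j\sum_{i\le j}\Big|\sum_z\big((F_i)_z-\rho(F_i)\big)\Big| .
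\]
The inner sum runs over the translates supported inside $\Lambda$. We choose $\lambda_j>0$ so
small that a change of one link changes $\Delta_j$ by at most $1/j$. Let $P_{L,j}$ be the
probability measure on pairs of torus configurations without monomers, with weight
$e^{-\Delta_j(s)}\prod_ew(k_e)w(k'_e)$.

The ergodic theorem gives $\rho(\Delta_j)=o(V)$. By (\ref{lower}) the logarithm of the
normalization of $P_{L,j}$ is then at least $2fV-o(V)$. This logarithm equals the bracket in
(\ref{usc}) for two replicas, minus $P_{L,j}(\Delta_j)$. Hence $P_{L,j}(\Delta_j)=o(V)$, and all
limits of the translation averages of $P_{L,j}$ are equilibrium states.

Now average only over the translations in $\Lambda$, and let $\rho_j$ be a limit point as
$L\to\infty$. It is translation invariant and is bounded by $2^d$ times an equilibrium state.
Since $\mathcal F$ is affine, $\rho_j$ is an equilibrium state. It is symmetric, and
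$\rho_j(F_i)=\rho(F_i)$ for $i\le j$. Every limit point of the $\rho_j$ is thus a symmetric
equilibrium state with the same law of $s$ as $\bar\rho$. By Lemma \ref{rigid},
$\rho_j\to\bar\rho$.

{\em Step 3.} For a given $s$ on the torus, mark those links $e+z_i$ which have $s=1$. By Lemma
\ref{variance} and Chebyshev's inequality, at least half of the total weight (\ref{broken})
belongs to configurations in $D_I$, where $I$ labels the broken links. So the weight of the
configurations without broken links is at most twice the weight of those in $D_I$.

We multiply this inequality by $w(1)^{|\mathcal M|}e^{-\Delta_j(s)}$ and sum over
$s\in\mathcal G_r$. On the right we erase the broken dimers, which can only increase the weight
because $w(1)\le w(0)=1$. This leaves two replicas with insertions $a$ and $a'$, both of them
repairable in $\Lambda_r$. We group the terms according to the links not inside $\Lambda_r$.
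Within a group $\Delta_j$ varies by at most $Cr^d/j$. Therefore
\[
P_{L,j}(\mathcal G_r)\le2e^{Cr^d/j}P_{L,j}(\Xi_r),\qquad
\Xi_r(k,k')=\sum_{(I,a,a')}\eta^{|I|}\,\big(K^a_r(k;\cdot)\otimes K^{a'}_r(k';\cdot)\big)(D_I).
\]
The same holds for all translates, and $\Xi_r$ is a local function. By Step 2 we get
$\bar\rho(\mathcal G_r)\le2\bar\rho(\Xi_r)$. Integration over the ergodic components carried by
$E$ gives $\mu(E\cap\mathcal G_r)\le2\mu(\one_E\Xi_r)$. As $E$ is a tail event, the limit
$r\to\infty$ is (\ref{key}).
\end{proof}

\subsection{Proof of Theorem \ref{unique}}

Let $E$ be the event $|\bar Y|>4\delta$. We choose the $z_i$ independently and uniformly in the
cubes
\[
B_i=3Ri\,(e_1-e_2)+[0,R)^d .
\]
For large $R$ the quadrant $H_i=\{x_1>3Ri-R,\ x_2>-3Ri-R\}$ contains the support of every $Y_z$
with $z\in B_i$. It does not meet the links $e+z_j$ with $j\ne i$.

Let $A_i$ be the average of $Y_z$ over $B_i$. The ergodic average $\bar Y$ can be computed in
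$H_i$, almost surely for $\mu$ and hence also for $\omega^a\otimes\omega^{a'}$. For $i\notin I$
we apply (\ref{quadrant}) to each replica in turn and use Jensen's inequality. This gives
\[
(\omega^a\otimes\omega^{a'})\big(|A_i-\bar Y|>\delta\big)
\le C^{|I|}\,\mu\big(|A_i-\bar Y|>\delta\big)^{1/16}.
\]
The right side tends to zero as $R\to\infty$, uniformly in the positions of the insertions.

We now average (\ref{key}) over the $z_i$. The measure $\omega^a\otimes\omega^{a'}$ has mass at
most $C^{|I|}$, and it does not depend on the $z_i$ with $i\notin I$. Suppose that $|I|\le n/2$,
that $E$ holds, and that $|A_i-\bar Y|\le\delta$ for all $i\notin I$. As a function of these
$z_i$, the sum $\sum_{i\notin I}Y_{z_i}$ has independent terms and a mean of modulus at least
$3\delta n/2$. By Hoeffding's inequality $D_I$ then has probability at most
$e^{-\delta^2n/8}$. Letting $R\to\infty$ we obtain, for small $\eta$,
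\[
\tfrac12\,\mu(E)\le(1+C\eta)^n\,e^{-\delta^2n/8}+2^n(C\eta)^{n/2}.
\]
The last term accounts for $|I|>n/2$, and $C$ depends only on $N$ and $d$. We take $\eta$ small
in terms of $\delta$ and let $n\to\infty$. Hence $\mu(E)=0$. So $\bar Y=0$ almost surely for
every observable of the form (\ref{Y}).

Suppose that $\omega$ is not ergodic. Let $\alpha$ and $\beta$ be $\omega$ conditioned on a
non-trivial invariant event and on its complement. Both are Gibbs, both are carried by dense
configurations, and $(\alpha\otimes\beta)(Y)=0$ for all $g$. Take a cube $\Lambda$ as in Lemma
\ref{irreducible} such that $e$ leaves $\Lambda$ at the site $x\in\Lambda$. Expand
$P_\alpha=P_\alpha^0+z_eP_\alpha^1+\dots$, and likewise $P_\beta$. The vanishing of
$(\alpha\otimes\beta)(Y)$ says that
\[
P^1_\alpha\,P^0_\beta=P^0_\alpha\,P^1_\beta .
\]
By (\ref{patterns}) in a larger cube, $P^1_\alpha\ne0$. It has degree $N-1$ in the variables at
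$x$, so it is not divisible by $P_\alpha^0$. Since $P_\alpha^0$ and $P_\beta^0$ are irreducible,
they are proportional.

Let $\Lambda$ increase to a half-space. We conclude that $\alpha$ and $\beta$, conditioned on
$k_e=0$, agree on that half-space. This is absurd, because the invariant event which separates
them is determined by the half-space.

Thus every limit state is ergodic. This includes the mean of any two weak limits, so all weak
limits coincide. The last assertion of the theorem follows from Lemma \ref{insert}. \qed

\section{The microscopic limit}\label{s:micro}

We can now prove Theorem \ref{main}. The squared modulus of the condensate is measured by
\[
M_L(m)=\frac2V\sum_{x\text{ odd}}T(x).
\]
For odd $x$, Fourier inversion gives
\begin{equation}\label{fourier}
T(x)=M_L(m)+\frac1V\sum_{p\ne0,\pi}\hat T(p)\,e^{-ipx}.
\end{equation}
Let $u_r$ be the uniform distribution on the odd sites of $\Lambda_r$. By Lemma \ref{ir},
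\[
\limsup_{L\to\infty,\ m\to0}\ \Big|M_L(m)-\sum_xu_r(x)T(x)\Big|
\le\frac N{2d}\int\frac{d^dp}{(2\pi)^d}\,\frac{|\hat u_r(p)|}{1-|\gamma(p)|}.
\]
For $d\ge3$ the right side tends to zero as $r\to\infty$, by dominated convergence. For fixed
$r$ the sum over $x$ converges by Theorem \ref{unique}. Hence the joint limit
\begin{equation}\label{Sigma}
\Sigma^2=\lim_{L\to\infty,\ m\to0}M_L(m)
\end{equation}
exists. This defines $\Sigma\ge0$.

Each term of (\ref{dual}) has equally many even and odd monomers. So $Z_L=\sum_jc_jm^{2j}$ with
$c_j\ge0$, and
$Z_L\sum_{x\text{ even},\,y\text{ odd}}\av{\sigma_x\sigma_y}=\sum_jj^2c_jm^{2j-2}$. In other
words
\begin{equation}\label{ode}
Z_L''+\frac1m\,Z_L'=V^2M_L(m)\,Z_L .
\end{equation}
For constant $M_L$ this is Bessel's equation. To compare the two, put $W(m)=I_0(bVm)$ with
$b\ge0$. Then
\[
m\,(Z_L'W-Z_LW')=V^2\int_0^m t\,\big(M_L(t)-b^2\big)Z_L(t)W(t)\,dt .
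\]
Let $b_\pm=\max(\Sigma\pm\delta,0)$. By (\ref{Sigma}) there is $m_*>0$ such that
$b_-^2\le M_L\le b_+^2$ on $[0,m_*]$ for all large $L$. On this interval
\[
b_-\frac{I_1(b_-Vm)}{I_0(b_-Vm)}\le\Sigma_L(m)\le b_+\frac{I_1(b_+Vm)}{I_0(b_+Vm)} .
\]
The function $I_1/I_0$ is bounded and is uniformly continuous in the logarithm of its argument.
Letting $\delta\to0$ proves (b). Integration in $m$ gives (a) for $z\ge0$. Since
$|Z_L(z)|\le Z_L(|z|)$, Vitali's theorem extends it to the complex plane.

We turn to (c). Take $m=0$, and let $x$ be a neighbour of the origin, joined to it by the link
$e$. By (\ref{ratio}),
\[
T(x)=\av{k_e(N+1-k_e)}\ge\av{k_e}=\frac N{2d}.
\]
We average (\ref{fourier}) over the neighbours and use Lemma \ref{ir} to get
\[
\Sigma^2\ge\frac N{2d}\,(1-S_d),\qquad
S_d=\int\frac{d^dp}{(2\pi)^d}\,\frac{|\gamma|}{1-|\gamma|}.
\]
We estimate $S_d$ as in \cite{T}. Let $r_d$ be the expected number of returns of the simple
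random walk, so that $(1-\gamma^2)^{-1}$ has mean $1+r_d$. The integrand equals
$(\gamma^2+|\gamma|)/(1-\gamma^2)$, and the Cauchy--Schwarz inequality gives
$S_d\le r_d+\sqrt{r_d(1+r_d)}$. The integrand is convex in $\gamma$, so $S_d$ does not increase
with $d$. From $r_4<0.24$ \cite{F} we find $S_d<0.8$ for $d\ge4$, and thus $\Sigma^2>N/(10d)$.

For bounded $l$ the statement about the zeros follows from (a) and Hurwitz's theorem. By passing
to subsequences we may therefore assume that $l\to\infty$, while $t=l/V\to0$. For each $u>0$,
part (b) gives
\[
\Sigma_L(ut)=\frac1l\sum_i\frac{2u}{u^2+(m_i/t)^2}\longrightarrow\Sigma .
\]
By the continuity theorem for Stieltjes transforms, the measures
$l^{-1}\sum_i\delta_{m_i/t}$ converge vaguely to $(\Sigma/\pi)\,dy$ on $[0,\infty)$. Hence
$m_l/t\to\pi/\Sigma$. As $j_{0,l}\sim\pi l$, this completes the proof of Theorem \ref{main}. \qed

\medskip

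The theorem translates directly into a statement about the Dirac spectrum. Let $\pm i\lambda_n$
be the eigenvalues of $D$, and let $\av{\cdot}_1$ denote the average over gauge fields with the
massless weight $\det D$. Then $Z_L(m)/Z_L(0)=\av{\prod_n(1+m^2/\lambda_n^2)}_1$. For $d\ge4$
and every $j$, a comparison of Taylor coefficients in (a) gives
\[
\Big\langle\sum_{n_1<\dots<n_j}\frac1{(V\Sigma\lambda_{n_1})^2\cdots(V\Sigma\lambda_{n_j})^2}
\Big\rangle_1\longrightarrow\frac1{4^j\,j!^2}.
\]
These are the sum rules of Leutwyler and Smilga \cite{LS} for one flavour and zero topological
charge.

\section{Conclusions and outlook}\label{s:conc}

We have shown that in four or more dimensions the small mass zeros of $U(N)$ lattice gauge theory
at infinite coupling, with one staggered fermion, are those of $\chi$RMT. The number of colours
and the dimension enter only through the chiral condensate. In particular, for each fixed $l$ the
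zero $V\Sigma m_l$ eventually lies between $(l-\frac12)\pi$ and $(l+\frac12)\pi$. These are the
microscopic positions of the most probable quenched eigenvalues of $\chi$RMT, by which the zeros
were trapped in \cite{JLOS}.

The proof relies on the positive dimer weights (\ref{dual}) and on their exact form. It does not
cover $SU(N)$, finite gauge coupling or several flavours. For $d=3$ we have proved (a) and (b),
but not that $\Sigma$ is positive. For $N=1$ this follows from \cite{T} and (\ref{Sigma}).
Finally, the sum rules constrain the small Dirac eigenvalues but do not determine their
distribution. Whether the individual eigenvalues also follow $\chi$RMT is not decided here.

\end{document}
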